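\documentclass[11pt,leqno]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\score}{\mathit{score}}

\begin{document}

\title{Two Reductions Suffice for the Control Resistances\\ of Bucklin Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In electoral control, a chair adds, deletes, or partitions candidates
or voters in order to make a given candidate the unique winner, or to
prevent this. Erd\'elyi, Piras, and Rothe proved that Bucklin voting is
resistant to 18 of the 22 standard control types, vulnerable to two, and
susceptible to the remaining two. We give a short, self-contained proof
of their theorem. One reduction from Vertex Cover handles all 14 types
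of candidate control, a second handles all hard types of voter control,
and the vulnerabilities follow by enumeration. The second reduction also
proves resistance for the two remaining types. To our knowledge, one of
them, destructive control by partition of voters when ties promote, was
still open. All results are for the unique-winner model.
\end{abstract}

\section{Introduction}

Bartholdi, Tovey, and Trick~\cite{BTT92} asked how hard it is for the
chair of an election to make a favorite candidate win by changing who
takes part, or how the participants are grouped. Hemaspaandra,
Hemaspaandra, and Rothe~\cite{HHR07} asked the same about making a
candidate lose. These questions have led to a standard list of 22
control types, by which voting systems are compared.

Erd\'elyi, Piras, and Rothe~\cite{EPR10} showed that Bucklin voting
resists 18 of these types, is vulnerable to two, and is susceptible to
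the other two, namely destructive control by partition of voters under
either tie-handling rule. Their proof uses five election constructions,
starting from three NP-complete problems. It treats susceptibility
separately and takes its algorithms from work on fallback
voting~\cite{ER10}. The later account by Erd\'elyi, Fellows, Rothe, and
Schend~\cite{EFRS}, which incorporates~\cite{EPR11}, includes a
nineteenth resistance, for the rule ``ties eliminate,'' as well as
parameterized hardness results. It also uses separate constructions for
the different kinds of control action, and it leaves the rule ``ties
promote'' open.

We prove the theorem of~\cite{EPR10} with two constructions, and the
only result we import is the NP-hardness of Vertex Cover. In the first
construction, if the graph has no small cover, then one candidate wins
against \emph{every} set of opponents. In the second, if the graph has
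no small cover, then one candidate loses with \emph{every} sublist of
the votes. These statements do not depend on how the chair arrives at a
subelection, so each serves many control types at once. The same
elections witness susceptibility. The second one also yields resistance
to destructive control by partition of voters under both tie-handling
rules; for ``ties promote'' we know of no earlier proof.

Both constructions build on earlier ideas. The contest between two
candidates in Construction~\ref{con:cand}, with a large penalty for an
uncovered edge and a small one for a chosen vertex, follows the Hitting
Set construction for plurality in~\cite{HHR07} and its adaptation
in~\cite{EPR10}. So does the form of the first two parts of
Lemma~\ref{lem:cand}. Here, however, the cover consists of the
\emph{absent} candidates and the front-runner has substitutes, so that
constructive control by deleting candidates needs no reduction of its
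own. The first two voter groups of Construction~\ref{con:vot} adapt the
adding-voters reduction of Erd\'elyi and Fellows for fallback
voting~\cite[Theorem~3.3]{EF10}, with padding candidates as
in~\cite{EPR10}. What we add is an analysis that needs no limit on the
chair's action, and two voter groups that handle partitions. Our
algorithm uses the familiar device of considering one rival at a time
(see, e.g., \cite{HHR07}).

Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:results}
contains the theorem and its proof, and Section~\ref{sec:concl} mentions
two questions that remain.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Elections and Bucklin Voting}

An \emph{election} $(C,V)$ consists of a finite set $C$ of candidates and
a finite list $V$ of votes, each a linear order on~$C$. We write votes
from best to worst, and a set occurring in a vote stands for its members
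in a fixed order. A candidate \emph{heads} a vote if it is ranked first.
For $A\subseteq C$, the election $(A,V)$ is obtained by restricting all
votes to~$A$.

On \emph{level~$i$}, a candidate $a$ scores one point in each vote that
has $a$ in one of its first $i$ positions. The total is $\score^i(a)$,
and $a$ has a \emph{majority on level~$i$} if $\score^i(a)>\|V\|/2$.
Under \emph{Bucklin voting}, the election is \emph{decided} on the first
level on which some candidate has a majority, and the \emph{winners} are
the candidates with the most points on that level. In particular, a
candidate who heads more than half of the votes is the unique winner.
An election without votes has no winner.\footnote{The results also hold
if all candidates tie in such an election. In our reductions it arises
only from an empty part of a voter partition. Under TE this part still
promotes nobody. Under TP it turns the final stage into the uncontrolled
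election, in which the chair's goal fails (see
Section~\ref{sec:susc}). Our algorithm tests the empty list separately.}

\subsection{Types of Electoral Control}

Each control problem has a designated candidate. The chair's goal is
that this candidate be the unique winner (\emph{constructive} control)
or not be the unique winner (\emph{destructive} control). The question
is whether the goal can be reached by an action of the given kind.

\begin{description}
\item[Adding candidates.] Add members of a given set of spoiler
candidates to the qualified candidates; the votes rank both. There is a
\emph{limited} version, in which the input bounds the number of
additions, and an \emph{unlimited} one.
\item[Deleting candidates.] Delete at most a given number of candidates.
In the destructive case the designated candidate must stay.
\item[Partition of candidates.] Split $C$ into $C_1$ and $C_2$. The
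candidates promoted from $(C_1,V)$ meet all of $C_2$ in a final stage.
\item[Run-off partition of candidates.] Split $C$ into $C_1$ and $C_2$.
The candidates promoted from $(C_1,V)$ and $(C_2,V)$ meet in a final
stage.
\item[Adding voters.] Add at most a given number of votes from a list of
unregistered votes to the registered ones.
\item[Deleting voters.] Delete at most a given number of votes.
\item[Partition of voters.] Split $V$ into $V_1$ and $V_2$. The
candidates promoted from $(C,V_1)$ and $(C,V_2)$ meet in a final stage.
\end{description}

A final stage always uses all of~$V$. Each kind of partition comes with
two tie-handling rules. Under TP (``ties promote'') all winners of a
first-stage election are promoted, and under TE (``ties eliminate'')
only a unique winner is. Counting both goals, there are 14 types of
candidate control and eight types of voter control.

\subsection{Immunity, Susceptibility, Resistance, and Vulnerability}

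A voting system is \emph{susceptible} to a control type if, in some
instance, the chair's goal fails in the uncontrolled election but is
reached by a permitted action. Otherwise it is \emph{immune}. A
susceptible system is \emph{resistant} if the control problem is NP-hard,
and \emph{vulnerable} if the problem is in~P.

\section{Results}
\label{sec:results}

\subsection{Overview}

\begin{theorem}
\label{thm:main}
In the unique-winner model, Bucklin voting is vulnerable to destructive
control by adding voters and by deleting voters, and it is resistant to
the other 20 control types.
\end{theorem}

Table~\ref{tab:results} lists the cases. As resistance includes
susceptibility, Theorem~\ref{thm:main} contains the main theorem
of~\cite{EPR10}. It is the combination of Theorems~\ref{thm:cand}
and~\ref{thm:vot} below.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Control by & Constructive & Destructive & Theorem\\
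\hline\hline
Adding candidates (limited, unlimited) & R & R & \ref{thm:cand}\\
Deleting candidates & R & R & \ref{thm:cand}\\
Partition of candidates (TE, TP) & R & R & \ref{thm:cand}\\
Run-off partition of candidates (TE, TP) & R & R & \ref{thm:cand}\\
\hline
Adding voters & R & V & \ref{thm:vot}\\
Deleting voters & R & V & \ref{thm:vot}\\
Partition of voters (TE, TP) & R & \textbf{R} & \ref{thm:vot}\\
\hline
\end{tabular}
\caption{Control in Bucklin voting (R = resistant, V = vulnerable). For
the entry in boldface, \cite{EPR10} shows only susceptibility.}
\label{tab:results}
\end{table}

Both reductions start from the following problem, which is
NP-complete~\cite{Kar72}.

\begin{description}
\setlength{\itemsep}{0pt}
\item[Name:] \textsc{Vertex Cover}.
\item[Instance:] A simple graph $G=(B,E)$ with $n$ vertices and $m$
edges, and a positive integer~$k$.
\item[Question:] Does $G$ have a \emph{small cover}, that is, a set of at
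most $k$ vertices that meets every edge?
\end{description}

We assume that $G$ has no isolated vertices and that $3\le k\le n-3$.
The problem remains NP-hard, since isolated vertices can be discarded,
and for $k\le2$ or $k\ge n-2$ one can try all $O(n^2)$ vertex sets of
size $\min(k,n)$. Under these assumptions, \emph{neither $\emptyset$ nor
$B$ is a small cover}. Any small cover can be enlarged to one of size
exactly~$k$. Both constructions below are clearly computable in
polynomial time.

\subsection{Susceptibility}
\label{sec:susc}

For each reduction we will check that the chair's goal fails in the
uncontrolled election. The image of any yes-instance, such as three
disjoint edges with $k=3$, then witnesses susceptibility. Thus each
reduction proves resistance by itself.

\subsection{Candidate Control}

\begin{theorem}
\label{thm:cand}
Bucklin voting resists all 14 types of candidate control in the
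unique-winner model.
\end{theorem}

\begin{construction}
\label{con:cand}
Given $(G,k)$, let $C=B\cup D\cup\{c,w\}$, where $D=\{d_0,\dots,d_k\}$
is ordered by index. Put $r=2k+2$ and $h=rm+2n$. The list $V$ consists
of the following votes.
\begin{center}
\begin{tabular}{|c||l|c|l|}
\hline
Group & For each & Copies & Vote\\
\hline\hline
1 & $\{u,v\}\in E$ & $r$ & $u\quad v\quad w\quad (B-\{u,v\})\quad c\quad D$\\
2 & $v\in B$ & $2$ & $w\quad v\quad c\quad D\quad (B-\{v\})$\\
\hline
3 & & $r$ & $c\quad w\quad D\quad B$\\
4 & & $h-r$ & $c\quad D\quad w\quad B$\\
\hline
5 & & $1$ & $d_0\quad c\quad (D-\{d_0\})\quad w\quad B$\\
\hline
\end{tabular}
\end{center}
Groups 1--2 contain $h$ votes, and so do groups 3--4. A majority
therefore requires $h+1$ points.
\end{construction}

\begin{lemma}
\label{lem:cand}
In Construction~\ref{con:cand}, let $A\subseteq C$, and let $X=B-A$ be
the set of absent vertices.
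\begin{enumerate}
\item If $X$ is a small cover and $A=C-X$, then $w$ is the unique winner
of $(A,V)$.
\item If $c\in A$ and $c$ is not the unique winner of $(A,V)$, then $X$
is a small cover.
\item If $\|C-A\|\le k$ and $w$ is a winner of $(A,V)$, then $X$ is a
small cover.
\end{enumerate}
\end{lemma}

\begin{proof}
All points in this proof are counted on level~2 of $(A,V)$. Let $\ell$
be the number of edges that do not meet~$X$. If $A$ contains $w$ and at
least two members of $D\cup\{c\}$, then $w$ scores exactly in the votes
of groups 1--3 other than those of the $\ell$ uncovered edges. In this
case,
\begin{equation}
\label{eq:w}
\score^2(w)=h+r(1-\ell).
\end{equation}

\emph{Part 1.} Groups 1--2 are headed by members of $B\cup\{w\}$, groups
3--4 by $c$, and group~5 by~$d_0$. So nobody has a majority on level~1.
By~\eqref{eq:w}, $w$ has $h+2k+2$ points. Since $A$ contains $w$ and a
vertex, no member of $D\cup\{c\}$ scores in group~1. Hence $c$ scores
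exactly in groups 3--5 and in the group~2 votes of the vertices in $X$,
which gives $h+1+2\|X\|\le h+2k+1$ points. Vertices score only in groups
1--2 and members of $D$ only in groups 4--5, so each of them has at most
$h$ points. Thus $w$ is the unique winner.

\emph{Part 2.} Candidate $c$ heads the $h$ votes of groups 3--4. Not
being the unique winner, $c$ heads no other vote. It follows that
$d_0\in A$, that groups 1--2 are headed by members of $B\cup\{w\}$, and
that no member of $D$ scores in groups 1--2. As before, nobody has a
majority on level~1. Since $c$ scores in all $h+1$ votes of groups 3--5,
the election is decided on level~2, and some rival has at least as many
points as~$c$.

This rival is not a vertex, because in groups 3--5 all vertices are
behind $c$ and~$d_0$. Nor is it a member of $D$. Such a candidate scores
only in groups 3--5; if $w\in A$ it misses group~3, and if $w\notin A$
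then $c$ scores in group~2 as well. So the rival is $w$, and
\eqref{eq:w} yields
\[
h+(2k+2)(1-\ell)\;\ge\;\score^2(c)\;\ge\;h+1+2\|X\|.
\]
Therefore $\ell=0$ and $\|X\|\le k$.

\emph{Part 3.} At least two of the $k+2$ candidates $c,d_0,\dots,d_k$
are in~$A$. The first one present scores in all $h+1$ votes of groups
3--5, so the election is decided on level~1 or~2. The winner $w$ thus
has a majority on level~2, and \eqref{eq:w} gives $\ell=0$. Finally,
$\|X\|\le\|C-A\|\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cand}]
Designate $w$ in the constructive cases and $c$ in the destructive ones.
For adding candidates, let $C-B$ be qualified and let $B$ be the
spoilers, with limit $n$ in the limited version. For all other types use
$(C,V)$, with limit $k$ for deleting. Since neither $B$ nor $\emptyset$
is a small cover, $c$ is the unique winner of the uncontrolled election
by Lemma~\ref{lem:cand}(2).

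Suppose that $G$ has a small cover~$X$. The chair adds $B-X$, or deletes
$X$, or chooses $C_1=C-X$ and $C_2=X$. By Lemma~\ref{lem:cand}(1), $w$
is the unique winner of $(C-X,V)$. If there is a final stage, then $w$
meets only vertices there and so heads all votes of groups 2--5, a
majority. In every case $w$ ends up as the unique winner, which achieves
both goals.

Suppose that $G$ has no small cover. By Lemma~\ref{lem:cand}(2), $c$ is
the unique winner of every stage in which it takes part. So both goals
fail unless $c$ is deleted. That is permitted only in constructive
control by deleting candidates, where the chair fails by
Lemma~\ref{lem:cand}(3).
\end{proof}

\subsection{Voter Control}

\begin{theorem}
\label{thm:vot}
In the unique-winner model, Bucklin voting is vulnerable to destructive
control by adding voters and by deleting voters, and it resists the other
six types of voter control.
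\end{theorem}

The theorem follows from Lemmas~\ref{lem:cons}, \ref{lem:dest},
and~\ref{lem:easy}.

\begin{construction}
\label{con:vot}
Given $(G,k)$ with $E=\{e_1,\dots,e_m\}$, put $h=n+k-1$. The set $C$
consists of the edges, three candidates $c,w,z$, and \emph{fillers}. Each
occurrence of $*$ below, in each individual vote, is a new filler, and
$y$ is one more filler. For $v\in B$, let $L_v$ be the sequence
$e_1\cdots e_m$ with every edge incident to $v$ replaced by~$*$. The
votes in $V$ begin as follows.
\begin{center}
\begin{tabular}{|c||l|c|ccc|c|c|c|}
\hline
 & & & \multicolumn{6}{c|}{Position}\\
\cline{4-9}
Group & For each & Votes & $1$ & $2$ & $3$ & $4,\dots,m+3$ & $m+4$ & $m+5$\\
\hline\hline
1 & $v\in B$ & $1$ & $*$ & $*$ & $*$ & $L_v$ & $w$ & $z$\\
2 & & $k-2$ & $*$ & $*$ & $*$ & $*\cdots *$ & $*$ & $z$\\
3 & & $1$ & $y$ & $w$ & $c$ & $e_1\cdots e_m$ & $*$ & $z$\\
\hline
4 & & $h$ & $c$ & $*$ & $*$ & $e_1\cdots e_m$ & $*$ & $z$\\
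\hline
\end{tabular}
\end{center}
Each vote then lists its missing candidates according to a fixed order
of $C$ that starts with $w,c$. Thus the $h$ votes of groups 1--3 prefer
$w$ to $c$, and the other $h$ votes are headed by~$c$. For
$X\subseteq B$, let $V_X$ consist of group~2 and the group~1 votes of
the vertices in~$X$.
\end{construction}

Because of $z$, every election with a nonempty sublist of $V$ is decided
on level $m+5$ at the latest. Up to that level, each filler has at most
one point.

\begin{lemma}
\label{lem:vot}
The election of Construction~\ref{con:vot} has the following properties.
\begin{enumerate}
\item If $X$ is a cover of size $k$, then $w$ is the unique winner of
$(C,V_X)$.
\item If $w$ is a winner of $(C,V')$ for a sublist $V'$ of $V$, then the
set $X$ of vertices whose group~1 votes are in $V'$ is a small cover.
\item For every partition $(V_1,V_2)$ of $V$, candidate $c$ is the unique
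winner of $(C,V_1)$ or of $(C,V_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} There are $2k-2$ votes, so a majority requires $k$
points. On level $m+4$, candidate $w$ has $k$ points, each edge has at
most $k-1$ because it meets $X$, and everybody else has at most one.

\emph{Part 2.} Let $V'$ have $N$ votes, $t$ of them from group~2. Since
$w$ heads no vote, $N\ge2$. On level $m+3$, candidate $w$ has at most
one point, so the election is decided on level $m+4$ or $m+5$. There $w$
has a majority without scoring in group~2, so $t<N/2$. An edge $e$ is
missing from the first $m+3$ positions of exactly $t+\|e\cap X\|$ votes,
and it has no majority on level $m+3$. Hence
\[
t+\|e\cap X\|\;\ge\;N/2\;>\;t .
\]
So $X$ meets every edge $e$, and moreover
\[
\|X\|\;\le\;N-t\;\le\;t+2\|e\cap X\|\;\le\;k-2+2\|e\cap X\|.
\]
In particular $\|X\|\le k+2<n$, so some vertex lies outside~$X$. This
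vertex is not isolated. An edge $e$ incident to it has $\|e\cap X\|=1$,
and the same inequality now gives $\|X\|\le k$.

\emph{Part 3.} If $c$ heads more than half of the votes in one part, we
are done. Otherwise $c$ heads exactly half of the votes in each part.
The part containing the group~3 vote then has at least two votes. In
this part $c$ has a majority on level~3, where every other candidate has
at most one point.
\end{proof}

\begin{lemma}
\label{lem:cons}
Bucklin voting resists the four constructive types of voter control.
\end{lemma}

\begin{proof}
Designate~$w$. For adding voters, let group~2 be registered and group~1
unregistered, with limit~$k$. For deleting voters, use $(C,V)$ with limit
$2h-(2k-2)$. For partition of voters, use $(C,V^-)$, where $V^-$ is $V$
with one group~4 vote removed.

By Lemma~\ref{lem:vot}(2), $w$ wins none of the uncontrolled elections.
If $G$ has no small cover, then by the same statement $w$ is not a winner
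with any sublist of $V$, so the chair fails in all four cases.

If $X$ is a cover of size $k$, then the chair can reach $V_X$ by adding
or by deleting votes, and $w$ becomes the unique winner by
Lemma~\ref{lem:vot}(1). For partition, take $V_1=V_X$. Then $c$ heads
$h-1$ of the remaining $2h-2k+1$ votes, a majority. Under either
tie-handling rule the finalists are $w$ and $c$, and $w$ wins by $h$
votes to $h-1$.
\end{proof}

\begin{lemma}
\label{lem:dest}
Bucklin voting resists destructive control by partition of voters under
both TE and TP.
\end{lemma}

\begin{proof}
Use $(C,V)$ and designate~$c$. By Lemma~\ref{lem:vot}(3), applied to
$(V,\emptyset)$, candidate $c$ is the unique winner of the uncontrolled
election.

If $X$ is a cover of size $k$, take $V_1=V_X$. Then $w$ is the unique
winner of $(C,V_1)$, and $c$ heads more than half of~$V_2$. The finalists
$w$ and $c$ head $h$ votes each and tie on level~2, so $c$ is not the
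unique winner.

If $G$ has no small cover, consider any partition. By
Lemma~\ref{lem:vot}(2) and~(3), one part promotes $c$ alone and the other
does not promote~$w$. If it does not promote $y$ either, then in the
final stage $c$ heads the $h+1$ votes of groups 3--4. If it promotes the
filler $y$, then it consists of a single vote, so the finalists are $c$
and $y$, and $c$ heads all votes but one. Either way, $c$ is the unique
winner.
\end{proof}

\begin{lemma}
\label{lem:easy}
Bucklin voting is vulnerable to the two remaining types, destructive
control by adding voters and by deleting voters.
\end{lemma}

\begin{proof}
For susceptibility, apply Construction~\ref{con:vot} to a graph with a
cover $X$ of size~$k$. By Lemma~\ref{lem:vot}, $w$ is the unique winner
of $(C,V_X)$, but loses once the rest of $V$ is added or the group~1
votes are deleted.

Now consider an arbitrary instance, with candidate set $C$, designated
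candidate $c$, and $N$ votes in all. In an election with at least one
vote, $c$ fails to be the unique winner if and only if there are a
candidate $d\ne c$ and a level $i$, $1\le i\le\|C\|$, such that
\begin{equation}
\label{eq:rival}
\begin{gathered}
\text{$c$ has no majority on level $i-1$, \quad $d$ has a majority on level $i$,}\\
\text{and}\quad \score^i(d)\ge\score^i(c).
\end{gathered}
\end{equation}
Indeed, any winner $d\ne c$ satisfies~\eqref{eq:rival} on the deciding
level. Conversely, if \eqref{eq:rival} holds, then the election is
decided either before level $i$, when $c$ has no majority, or on level
$i$, where $d$ does at least as well as~$c$.

For fixed $d$ and $i$, sort the votes into six classes, according to
whether the position of $c$ is less than, equal to, or greater than $i$,
and whether the position of $d$ is at most~$i$. Whether an action brings
about~\eqref{eq:rival} depends only on how many votes of each class it
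adds or deletes. So, for each $d$ and $i$ and each of the at most
$(N+1)^6$ permitted choices of these six numbers, it suffices to try one
action with those numbers and compute the winners. We also try the
action that leaves no votes, if there is a permitted one. This takes
polynomial time and finds a successful action whenever one exists.
\end{proof}

\section{Conclusions and Open Questions}
\label{sec:concl}

In the unique-winner model, Bucklin voting has 20 resistances and two
vulnerabilities, and two reductions from \textsc{Vertex Cover} account
for all the resistances. This is the same classification that
\cite{EFRS} obtains for fallback voting.

Two questions are not addressed by our proofs. First, the chair in
Lemma~\ref{lem:dest} succeeds by forcing a tie. The lemma therefore does
not settle the variant in which $c$ must not be a winner at all. Second,
\textsc{Vertex Cover} is fixed-parameter tractable in $k$, so our
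reductions do not recover the W[2]-hardness results of~\cite{EFRS}. It
would be interesting to see whether those can be unified in a similar
way.

\end{document}
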